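# Exact Limits of Adaptive Stopping and Warm-Starting in Conjugate Gradient VAMP

Claude

*Autonomous unpublished manuscript*

**Abstract.** CG-VAMP replaces the linear estimator of Vector Approximate Message Passing (VAMP) by a few Conjugate Gradient (CG) iterations. Skuratovs and Davies proposed to reduce its cost by stopping CG adaptively and by warm-starting it. We determine the worst-case limits of both ideas at the level of State Evolution (SE).

For a denoiser with monotone SE and a spectrum with diminishing returns, we give a stopping rule without tuning parameters that costs at most 4 times the best schedule chosen in hindsight. No deterministic rule that observes only the spectrum and the SE variances has a smaller factor. For general spectra, such rules need exactly $\sum_{k=1}^{C}\lceil\log_2(k+1)\rceil$ inner iterations in the worst case to match the best schedule with $C$ inner iterations.

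For i.i.d. signals, every fully Onsager-corrected long-memory algorithm with $T$ inner iterations is matched by zero-initialized CG-VAMP with the Bayes denoiser and $T(T+1)/2$ inner iterations. We construct instances on which warm-started CG-VAMP attains this gap exactly.

All hard instances are noiseless. With noise, the guarantees require an optimal recombination of the CG iterates, which needs no further matrix-vector products.

## I. Introduction

We consider the recovery of $\mathbf x\in\mathbb R^N$ from

$$\mathbf y=\mathbf A\mathbf x+\mathbf w,\qquad \mathbf w\sim\mathcal N(\mathbf 0,v_w\mathbf I_M),\tag{1}$$

where $M/N\to\delta\in(0,1)$ and $\mathbf A$ may be ill-conditioned. VAMP [2], [3] alternates between a linear step, Block A, and a denoising step, Block B. Block A solves an $M$-dimensional linear system, and Takeuchi and Wen [4] showed that a scalar SE survives when this solve is replaced by a few CG iterations.

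Skuratovs and Davies [1] made the resulting CG-VAMP algorithm practical and proposed two accelerations. Their Adaptive CG monitors the output variance of Block A and stops according to three tuning parameters. Their Warm-Started CG-VAMP (WS-CG-VAMP) carries the state of CG from one outer iteration to the next. The savings from both were demonstrated by simulation.

Later work established that warm-started and other long-memory algorithms can have the fixed point of VAMP [6], [7], and compared their costs numerically [8]. Optimality theorems are known for AMP with i.i.d. matrices [10] and for orthogonal AMP in spiked models [11]. The matrix-vector complexity of a single linear system is also known up to constants [12], [13]. In optimization, inner tolerances have been scheduled by minimizing convergence bounds [14], [15]. None of these results compares a stopping rule with the best schedule for the instance at hand, or bounds what memory can save over that schedule. We answer both questions.

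First, we propose the following rule: run CG until the variance falls below its value at the previous outer iteration, and then run as many iterations again, plus the cost of one denoiser call. Under a diminishing-returns condition, this costs at most 4 times the best schedule, and the factor 4 is optimal. We prove the condition for Gaussian matrices at any noise level. We also prove it for the geometric spectrum used in [1], without noise and for $\delta\le1/2$.

Second, we remove the condition and compute the minimax cost exactly. It exceeds the cost of the best schedule by a logarithmic factor, and a list of iteration counts fixed in advance attains it.

Third, we show that a long-memory algorithm with $i_1,i_2,\dots$ inner iterations is never more accurate than the zero-initialized Bayes algorithm with $i_1,\ i_1+i_2,\dots$ inner iterations. On suitable instances WS-CG-VAMP recovers the signal almost perfectly, while every zero-initialized schedule cheaper than this one recovers almost nothing.

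Several tools are borrowed. The constant 4 comes from online bidding [16]. The lists of Section IV are versions of universal restart sequences [17] and of universal trees of height two [18], and we claim no novelty for their combinatorics. Prescribing the convergence curve of CG goes back to [19]. Our priors combine several of the all-or-nothing transitions studied in [20]. Theorem 4 builds on the optimal orthogonal denoiser of [3] and the sufficient-statistic view of memory in [9].

### A. Notations

We write $\mathbf 1$ for the all-ones vector, $\mathbf e_1$ for the first coordinate vector and $\succeq$ for the semidefinite order. We set $\boldsymbol\Phi=\mathbf A\mathbf A^T$. Outer iterations are indexed by $t$ and inner iterations by $i$. The variances $v_{A\to B}$ and $v_{B\to A}$ of [1] are denoted by $\tau$ and $v$.

## II. The State Evolution of CG-VAMP

All our theorems concern SE recursions, so the limit $N\to\infty$ is taken first. That these recursions describe the algorithms is shown in [1], [2], [4], [5].

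### A. The Large System Limit model

**Assumption 1.** $\mathbf A$ is right-orthogonally invariant and has bounded norm. The eigenvalue distribution of $\boldsymbol\Phi$ converges to a law $\pi$ with $\delta\int\lambda\,d\pi=1$.

**Assumption 2.** The entries of $\mathbf x$ are i.i.d. copies of a variable $X$ with mean zero and variance one. The denoisers are Lipschitz.

The spectrum enters only through the probability measure $\nu(d\lambda)=\delta\lambda\,\pi(d\lambda)$. Every compactly supported probability measure on $(0,\infty)$ with $\int\lambda^{-1}d\nu=\delta$ arises in this way. In general $\int\lambda^{-1}d\nu\le\delta$, so the Cauchy–Schwarz inequality gives

$$\Big(\int f\,d\nu\Big)^2\le\delta\int\lambda f^2\,d\nu .\tag{2}$$

Block A receives an estimate $\hat{\mathbf x}$ with error variance $v$ and forms $\mathbf z=\mathbf y-\mathbf A\hat{\mathbf x}$. It applies CG to $\mathbf W\boldsymbol\mu=\mathbf z$, where $\mathbf W=v_w\mathbf I+v\boldsymbol\Phi$. After $i$ iterations from zero, $\boldsymbol\mu=f(\boldsymbol\Phi)\mathbf z$ with $\deg f<i$. The corrected output $\hat{\mathbf x}+\mathbf A^T\boldsymbol\mu/\!\int f\,d\nu$ behaves as $X$ plus independent Gaussian noise of variance

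$$\frac{\int(v_w+v\lambda)f^2\,d\nu}{\big(\int f\,d\nu\big)^2}-v .\tag{3}$$

Let $V_i(v)$ be the minimum of (3) over $\deg f<i$. It is nonincreasing in $i$. By (2), it is positive and nondecreasing in $v>0$. Expanding $f$ in the orthonormal polynomials of $\nu$ gives

$$V_i(v)=\frac1{\mathbf e_1^T(v_w\mathbf I+v\mathbf J_i)^{-1}\mathbf e_1}-v,\tag{4}$$

where $\mathbf J_i$ is the leading $i\times i$ block of the Jacobi matrix of $\nu$. If $\nu$ is supported on $n$ points, then $V_i=V_n$ for $i\ge n$.

Block B turns a noise variance $\tau$ into an error variance $B(\tau)$. We call the denoiser *monotone* if $B$ is nondecreasing with values in $(0,1]$, and we set $B(\infty)=1$. Let $\operatorname{mmse}(\tau)$ be the minimum mean squared error (MSE) for estimating $X$ from $X+\sqrt\tau Z$, with $Z$ standard Gaussian. The Bayes denoiser has MSE $\operatorname{mmse}(\tau)$, and its corrected output has

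$$B(\tau)=\big(1/\operatorname{mmse}(\tau)-1/\tau\big)^{-1}.\tag{5}$$

It is monotone by [3], or by Lemma 7 below.

A *schedule* is a finite sequence $(i_1,\dots,i_D)$ of positive integers. Its SE is

$$\tau_0=\infty,\quad v_0=1,\qquad \tau_t=V_{i_t}(v_{t-1}),\quad v_t=B(\tau_t).\tag{6}$$

### B. CG with and without noise

If $v_w=0$, the energy minimized by CG is $v^2\int\lambda f^2d\nu-2v\int f\,d\nu$, up to a constant. CG therefore attains $V_i(v)$, and (6) is exactly the SE of the algorithm in [1].

If $v_w>0$, the last CG iterate need not attain $V_i(v)$, and a further iteration can be harmful. For example, let $\pi$ be uniform on $\{0,2,3\}$, with $\delta=3/5$ and $v=v_w=1$. One iteration gives the variance $2.6$. Two iterations give $f(2)=11/27$ and $f(3)=6/27$, and the variance is $2.61875$.

The first $i$ CG iterates span the polynomials of degree below $i$, so a linear combination of them attains $V_i(v)$. Its weights depend on two quantities: the correction scalars $\int f\,d\nu$ of the iterates, which are estimated in [1, Sec. III], and the Gram matrix of their images under $\mathbf A^T$, which is a by-product of CG. **Whenever $v_w>0$, CG-VAMP below includes this recombination.**

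### C. Cost and stopping rules

An inner iteration costs one unit. The rest of an outer iteration, including the denoiser, costs an integer $d\ge0$. A schedule thus costs $\sum_t(i_t+d)$.

A *stopping rule* chooses $i_t$ deterministically from $\delta,\nu,v_w,d$ and the observed variances $v_0,\dots,v_{t-1}$. These data determine every $V_i(v_{t-1})$, so the definition includes the Adaptive CG of [1] with exact variance estimates. The rule learns about the denoiser only through the values $v_t$, and each outer iteration restarts CG from zero. The rules that we construct use only the variances that Adaptive CG already monitors.

### D. Prescribing the two blocks

The hard instances rest on the fact that the SE maps of both blocks can be prescribed at finitely many points.

**Lemma 1.** *Let $\rho_1>\dots>\rho_n=(1-\delta)/\delta$. There is a spectrum with sampling ratio $\delta$ for which $V_i(v)=\rho_{\min(i,n)}v$ when $v_w=0$.*

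**Lemma 2.** *Let $0<\sigma_1<\dots<\sigma_n$ and $0<b_1<\dots<b_n<1$. For every sufficiently large $L$ there is a symmetric, finitely supported prior of variance one whose Bayes denoiser has $B(L\sigma_j)=b_j$ for all $j$.*

*Proof.* See Appendix A.

A *noiseless Bayes instance* will mean $v_w=0$, a spectrum with no mass at zero, and a finitely supported prior together with its Bayes denoiser.

## III. Adaptive CG under Diminishing Returns

It is observed in [1] that successive CG iterations bring decreasing relative improvements. We use a form of this property that also makes sense with noise. Block A has *diminishing returns* if, for all $v'\le v$ and $1\le m\le j$,

$$V_m(v')\le V_j(v)\quad\Longrightarrow\quad V_{m+1}(v')\le V_{j+1}(v).\tag{7}$$

That is, a run with a better input that has caught up in no more iterations stays ahead.

**Lemma 3.** *Condition (7) holds in each of the following cases.*

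1. *$\mathbf A$ has i.i.d. Gaussian entries, with any $\delta$ and $v_w$.*
2. *$v_w=0$ and the relative improvement $V_i/V_{i+1}-1$ is nonincreasing in $i$.*
3. *$v_w=0$, $\delta\le1/2$, and the singular values form a geometric progression with any fixed condition number.*

*Proof.* See Appendix B.

Define the break-even count $m_t$ and the *doubling rule* by

$$m_t=\min\{i\ge1:\ V_i(v_{t-1})<\tau_{t-1}\},\qquad i_t=2m_t+d.\tag{8}$$

If $m_t$ does not exist, monotonicity shows that no schedule gets below $\tau_{t-1}$.

**Theorem 1.** *Let the denoiser be monotone and let (7) hold. If a schedule $(i_1^*,\dots,i_D^*)$ reaches the variance $\tau^*$, then the doubling rule reaches a variance at most $\tau^*$ at a cost of at most*

$$4\sum_{t=1}^D i_t^*+2dD .$$

*In particular, it costs at most 4 times the best schedule, for all target variances simultaneously.*

*Proof.* See Appendix B.

No stopping rule has a smaller constant, even with full knowledge of the spectrum.

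**Theorem 2.** *Fix $\delta\in(0,1)$, $d\ge0$, $0<c<4$, $\varepsilon\in(0,1/2)$ and a stopping rule. There are a noiseless Bayes instance satisfying (7) and a number $C$ such that:*

1. *a schedule of cost $C$ has MSE at most $\varepsilon$;*
2. *every estimate that the rule produces at cost at most $cC$ has MSE at least $1-\varepsilon$.*

*Proof.* See Appendix C.

## IV. Adaptive CG for General Spectra

On a general spectrum, CG can stagnate and then improve abruptly. A constant factor is then impossible. For integers $C\ge0$, let $U_d(C)=0$ if $C\le d$, and otherwise let

$$U_d(C)=C+\min_{\substack{a,b\ge0\\a+b=C-1}}\big[U_d(a)+U_d(b)\big].\tag{9}$$

**Theorem 3.** *Let $C>d$.*

1. *There is a stopping rule, depending on $C$, with the following property. For every spectrum, noise level and monotone denoiser, it reaches at cost at most $U_d(C)$ a variance no larger than that of any schedule of cost at most $C$.*
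2. *Fix $\delta\in(0,1)$, $\varepsilon\in(0,1/2)$ and any stopping rule, which may depend on $C$. There is a noiseless Bayes instance on which some schedule of cost at most $C$ has MSE at most $\varepsilon$, while every estimate that the rule produces at cost below $U_d(C)$ has MSE at least $1-\varepsilon$.*

*Moreover, $U_0(C)=\sum_{k=1}^C\lceil\log_2(k+1)\rceil$, and*

$$(C+1)\log_2\frac{C+1}{d+1}-C\ \le\ U_d(C)\ \le\ C\Big\lceil\log_2\frac{C+1}{d+1}\Big\rceil.\tag{10}$$

*Proof.* See Appendix D.

The optimal rule follows a fixed list and skips entries below the current break-even count. For $d=0$ and $C=7$ the list is $(1,3,1,7,1,3,1)$. Appendix D also gives one infinite list that needs no knowledge of $C$ and costs at most twice the upper bound in (10).

## V. The Value of Warm-Starting

### A. Long-memory algorithms

Fix a schedule $(i_1,\dots,i_D)$ and put $I_t=i_1+\dots+i_t$. Let $\mathbf x_0=\mathbf 0$, let $\mathbf x_1,\mathbf x_2,\dots$ be the outputs of Block B, and let $\mathbf z_s=\mathbf y-\mathbf A\mathbf x_s$. In a *long-memory algorithm* with this schedule, Block A forms

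$$\boldsymbol\mu_t=\sum_{s<t}f_{t,s}(\boldsymbol\Phi)\mathbf z_s,\qquad\deg f_{t,s}<I_t .$$

Write $\mathbf f_t=(f_{t,s})_s$, padded with zeros, and $\boldsymbol\gamma_t=\int\mathbf f_t\,d\nu$. We scale $\boldsymbol\mu_t$ so that $\mathbf 1^T\boldsymbol\gamma_t=1$. The fully corrected output of Block A is then $\sum_s\gamma_{t,s}\mathbf x_s+\mathbf A^T\boldsymbol\mu_t$.

In the SE of [5] and [1, Sec. V], this output is represented by $Y_t=X+H_t$. The $H_t$ are centered, jointly Gaussian and independent of $X$, with covariances

$$\Sigma_{tu}=\int\big[v_w(\mathbf 1^T\mathbf f_t)(\mathbf 1^T\mathbf f_u)+\lambda\,\mathbf f_t^T\boldsymbol\Psi\mathbf f_u\big]d\nu-\boldsymbol\gamma_t^T\boldsymbol\Psi\boldsymbol\gamma_u .\tag{11}$$

Here $\Psi_{ss'}=\mathbb E[(X_s-X)(X_{s'}-X)]$ and $X_0=0$. The output $X_t$ of Block B may be any Lipschitz function of $Y_1,\dots,Y_t$ that is Onsager-corrected, meaning $\mathbb E[H_sX_t]=0$ for $s\le t$.

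This class contains WS-CG-VAMP with the full correction of [1], and Memory AMP [7]. It does not contain the single-correction approximation of [1, Sec. V-C].

### B. The largest possible gain

**Theorem 4.** *Take any prior, spectrum and noise level, and any long-memory algorithm with schedule $(i_1,\dots,i_D)$. Let $\tau_t$ follow (6) with the Bayes denoiser and the schedule $(I_1,\dots,I_D)$. Then every function of $Y_1,\dots,Y_t$ has MSE at least $\operatorname{mmse}(\tau_t)$.*

*Proof.* See Appendix E.

The warm start of [1] attains this bound on the saving.

**Theorem 5.** *Fix $\delta\in(0,1)$, $d\ge0$, $\varepsilon\in(0,1/2)$ and a schedule $(i_1,\dots,i_D)$. There is a noiseless Bayes instance on which:*

1. *fully corrected WS-CG-VAMP with this schedule has MSE at most $\varepsilon$;*
2. *zero-initialized CG-VAMP has MSE at least $1-\varepsilon$ for every schedule of cost below $\sum_t(I_t+d)$.*

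*Proof.* See Appendix F.

With a constant inner count and $D$ outer iterations, the largest factor by which memory reduces the number of inner iterations is therefore exactly $(D+1)/2$. With $T=I_D$ inner iterations in total, $\sum_tI_t\le T(T+1)/2$, with equality when every $i_t=1$.

Quadratic savings are familiar from inexact iterative methods, where a warm start can turn $\log^2(1/\varepsilon)$ into $\log(1/\varepsilon)$. Theorems 4 and 5 show that no long-memory algorithm saves more, for any prior or condition number, and they identify the exact count.

## VI. Conclusions

Adaptive stopping can come within a factor 4 of the best schedule under diminishing returns, and within a logarithmic factor in general. Warm-starting can replace $T(T+1)/2$ inner iterations by $T$. Each of these limits is attained.

The hard instances use very sparse priors and designed spectra, so they do not predict the gains on natural images. Three questions remain open: the best factors for randomized stopping rules, whether (7) holds for the geometric spectrum with noise, and the effect of variance estimation errors at finite $N$.

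## Appendix A

### Proof of Lemma 1

Put $h_0=0$ and $h_k=1/(1+\rho_k)$. Let $\mathbf G$ be the $n\times n$ matrix with ones on the diagonal and the first subdiagonal, and let

$$\mathbf J=\mathbf G\operatorname{diag}\big(1/(h_k-h_{k-1})\big)\mathbf G^T .$$

This matrix is positive definite and tridiagonal, with positive off-diagonal entries. It is therefore the Jacobi matrix of its spectral measure $\nu$ at $\mathbf e_1$.

The leading blocks of $\mathbf J$ factor in the same way, and the entries of $\mathbf G^{-1}\mathbf e_1$ are $\pm1$. Hence $\mathbf e_1^T\mathbf J_i^{-1}\mathbf e_1=h_i$. In particular $\int\lambda^{-1}d\nu=h_n=\delta$, and (4) gives the claim. ∎

### Layered priors

Take distinct *thresholds* $\theta_k>0$ and *powers* $P_k>0$ with $\sum_kP_k=1$. For large $L$, put $a_k=\sqrt{2\theta_kL\ln L}$. Let $X$ equal each of $\pm a_k$ with probability $P_k/(2a_k^2)$, and zero otherwise. Let $X^\sigma$ equal $X$ when $|X|=a_k$ for some $k$ with $\theta_k>\sigma$, and zero otherwise.

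**Lemma 4.** *Let $L\to\infty$ and $\tau/L\to\sigma$, where $\sigma>0$ is not a threshold. The powers may depend on $L$, provided they converge to positive limits $P_k$. Then $\hat X=\mathbb E[X\mid X+\sqrt\tau Z]$ satisfies $\mathbb E(\hat X-X^\sigma)^2\to0$. Consequently $\operatorname{mmse}(\tau)$ and $B(\tau)$ both converge to $\sum_{k:\theta_k<\sigma}P_k$.*

*Proof.* Condition on $X=a_k$ and fix the value of $Z$. The posterior weight of an atom $a$ is proportional to

$$\Pr(X=a)\exp\big(-(a_k+\sqrt\tau Z-a)^2/(2\tau)\big).$$

This equals $L^{-1+o(1)}$ for $a=a_k$ and $L^{-\theta_k/\sigma+o(1)}$ for $a=0$. For every other atom it is at most $L^{-1-c+o(1)}$ with some $c>0$.

Thus $\hat X/a_k$ tends to 1 if $\theta_k>\sigma$, and to 0 if $\theta_k<\sigma$. This ratio is uniformly bounded. By symmetry and bounded convergence, both $\mathbb E[X\hat X]$ and $\mathbb E[X^\sigma\hat X]$ tend to $P=\sum_{k:\theta_k>\sigma}P_k$. Since $\mathbb E\hat X^2=\mathbb E[X\hat X]$, we obtain $\mathbb E(\hat X-X^\sigma)^2\to P-2P+P=0$. The last assertion follows from (5), because $\tau\to\infty$. ∎

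### Proof of Lemma 2

Choose thresholds $0<\theta_0<\sigma_1<\theta_1<\dots<\sigma_n<\theta_n$. For $\mathbf u$ in a small closed cube centered at $\mathbf b$, take the powers $P_k=u_{k+1}-u_k$, where $u_0=0$ and $u_{n+1}=1$.

The map $F_L(\mathbf u)=(B(L\sigma_j))_{j}$ is continuous. Lemma 4 applies along every convergent sequence of points of the cube, so $F_L$ converges uniformly to the identity. For large $L$, the map $\mathbf u\mapsto\mathbf b+\mathbf u-F_L(\mathbf u)$ therefore sends the cube into itself. By Brouwer's theorem it has a fixed point, and there $F_L(\mathbf u)=\mathbf b$. ∎

## Appendix B

### Proof of Lemma 3

*Case 1.* By the Marchenko–Pastur law, $\nu$ is the semicircle law with mean $1+1/\delta$ and variance $1/\delta$. Its Jacobi matrix has diagonal entries $1+1/\delta$ and off-diagonal entries $\delta^{-1/2}$. Taking a Schur complement in (4) gives

$$V_{i+1}(v)=v_w+\frac1\delta\cdot\frac{v\,V_i(v)}{v+V_i(v)} .$$

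The right side is increasing in both $v$ and $V_i(v)$, which proves (7).

*Case 2.* Without noise, $V_i(v)=\rho_iv$ for some numbers $\rho_i$. By hypothesis, $\rho_{m+1}/\rho_m\le\rho_{j+1}/\rho_j$ for $m\le j$. Multiply this by $\rho_mv'\le\rho_jv$.

*Case 3.* If the condition number is one, $V_i$ does not depend on $i$ and Case 2 applies. Otherwise $\pi$ has density proportional to $1/\lambda$ on an interval, so $\nu$ is uniform on that interval. Up to a positive factor, its Jacobi matrix has a constant diagonal $x>1$ and squared off-diagonal entries $\beta_k=k^2/(4k^2-1)$.

The elimination pivots are $c_1=x$ and $c_{k+1}=x-\beta_k/c_k$. By induction, $c_k\ge k/(2k-1)$. The $LDL^T$ factorization shows that $h_i=\mathbf e_1^T\mathbf J_i^{-1}\mathbf e_1$ is proportional to

$$\sum_{k\le i}\frac1{c_k}\prod_{j<k}\frac{\beta_j}{c_j^2}.$$

Consecutive terms have ratio $\beta_k/(c_kc_{k+1})\le k/(k+1)$, so $h_i$ is concave in $i$. Also $h_i\le\delta\le1/2$ by (2).

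The function $h\mapsto\ln(1/h-1)$ is convex and decreasing on $(0,1/2]$. Hence $\ln\rho_i=\ln(1/h_i-1)$ is convex in $i$, and Case 2 applies. ∎

### Proof of Theorem 1

We first show that, from any of its states $(\tau_t,v_t)$ and for any $i$, the rule reaches a variance at most $V_i(v_t)$ at an additional cost of at most $4i+2d$.

Call an outer iteration $l>t$ *active* if $\tau_{l-1}>V_i(v_t)$. The variances of the rule decrease, so the active iterations are consecutive. For an active $l$, define

$$j_l=\min\{j:\ V_j(v_t)<\tau_{l-1}\}\le i .$$

Since $v_{l-1}\le v_t$, the count $m_l$ exists and $m_l\le j_l$. Put $k_l=m_l+d$. Iteration $l$ performs $m_l+k_l$ inner iterations and costs $2k_l$. We claim that

$$\tau_l=V_{m_l+k_l}(v_{l-1})\le V_{j_l-1+k_l}(v_t).\tag{12}$$

If $m_l=j_l$, this follows from monotonicity. If $m_l\le j_l-1$, then $V_{m_l}(v_{l-1})<\tau_{l-1}\le V_{j_l-1}(v_t)$, and we apply (7) $k_l$ times.

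If $l+1$ is also active, (12) gives $j_{l+1}\ge j_l+k_l$. Hence there are finitely many active iterations, and the $k_l$ of all but the last sum to at most $i-1$. The last has $k_l\le i+d$. Their total cost is at most $2(i-1)+2(i+d)\le4i+2d$.

Now suppose that the rule has a variance $\tau_t$ no larger than that of the schedule after $s-1$ steps. By monotonicity, the next variance of the schedule is at least $V_{i_s^*}(v_t)$. The rule matches it at an additional cost of at most $4i_s^*+2d$. Induction on $s$ completes the proof. ∎

## Appendix C

We need the classical lower bound for online bidding [16], and include its proof.

**Lemma 5.** *For $0<c<4$ there is an integer $n$ with the following property. For every sequence of positive integers there is an $i^*\le n$ such that all entries of the longest prefix of cost at most $c(i^*+d)$ are smaller than $i^*$.*

*Proof.* Suppose that every $n$ has a counterexample. Deleting the entries that are not strict records, we may assume that each counterexample is increasing. Its prefix costs satisfy $S_1\le c(1+d)$, and $S_{k+1}\le c(i_k+1+d)$ whenever $i_k<n$.

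A diagonal argument now gives an infinite increasing sequence with $S_{k+1}\le c(S_k-S_{k-1}+1)$ for all $k$. Fix $c'\in(c,4)$. Since $i_k\to\infty$, the ratios $y_k=S_{k+1}/S_k$ eventually satisfy

$$y_k\le c'(1-1/y_{k-1})\le(c'/4)\,y_{k-1}.$$

This contradicts $y_k>1$. ∎

### Proof of Theorem 2

Take $n$ from Lemma 5. Let $n'>4(n+d)$ be a large integer and put $L=2^{n'}(1-\delta)/\delta$. Lemma 1 gives a spectrum with $V_i(v)=L2^{-\min(i,n')}v$. It satisfies (7) by Case 2 of Lemma 3.

Fix a strictly increasing function $\varphi:(0,\infty)\to(1-\varepsilon/2,1)$. Run the rule against the provisional answers $v_t=\varphi(\sigma_t)$, where $\sigma_t=\tau_t/L$. Apply Lemma 5 to its choices, extended arbitrarily if it halts, to obtain $i^*$. Put $C=i^*+d$.

Every iteration completed at cost at most $cC$ has $i_t<i^*$, and therefore $\sigma_t=2^{-i_t}v_{t-1}>2^{-i^*}$. For these iterations, prescribe

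$$B(L\sigma_t)=\varphi(\sigma_t),\qquad\text{and also}\qquad B(L2^{-i^*})=\varepsilon .$$

These data are strictly increasing in the argument. After the arguments are divided by $L$, they are determined by $i^*$ and a sequence of cost at most $4(n+d)$. They thus belong to a finite family that does not depend on $L$. We may therefore choose $L$, before running the rule, so large that Lemma 2 applies to the whole family.

On the resulting instance the provisional answers are the true ones, so the rule makes the same choices. Its MSE is $(1/v_t+1/\tau_t)^{-1}\ge1-\varepsilon$, provided $L$ was chosen large enough. The one-step schedule $(i^*)$ has MSE at most $B(L2^{-i^*})=\varepsilon$. ∎

## Appendix D

A schedule $(c_1,\dots,c_r)$ *embeds* in a list $(\ell_1,\dots,\ell_n)$ if there are indices $a_1<\dots<a_r$ with $\ell_{a_s}\ge c_s$ for all $s$. A list is *$C$-universal* if every schedule of cost at most $C$ embeds in it.

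**Lemma 6.** *The smallest cost of a $C$-universal list is $U_d(C)$.*

*Proof.* We use induction on $C$. For $C\le d$ the empty list is universal, so let $C>d$.

For the upper bound, take $a+b=C-1$. Concatenate an $a$-universal list, the entry $C-d$, and a $b$-universal list. Given a schedule of cost at most $C$, embed its longest prefix of cost at most $a$ on the left. Place the next entry, if there is one, in the middle. The remainder costs at most $b$ and embeds on the right.

For the lower bound, note that a $C$-universal list has an entry $\ell\ge C-d$. Write the list as $(\mathcal L',\ell,\mathcal L'')$. Let $a\le C-1$ be maximal such that $\mathcal L'$ is $a$-universal. We claim that $\mathcal L''$ is $(C-1-a)$-universal.

This is trivial if $a=C-1$. Otherwise, some schedule $s'$ of cost at most $a+1$ does not embed in $\mathcal L'$. For any $s''$ of cost at most $C-1-a$, the concatenation $(s',s'')$ embeds in the whole list. The last entry of $s'$ is placed at or after $\ell$, so $s''$ embeds in $\mathcal L''$. The list therefore costs at least $C+U_d(a)+U_d(C-1-a)$. ∎

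### Proof of Theorem 3, part 1

Take a cheapest $C$-universal list. At each outer iteration, run CG up to the first remaining entry that is at least the break-even count, and discard that entry and all earlier ones. Stop if there is no such entry. The total cost is at most $U_d(C)$.

The final variance is obtained by applying, in order, the maps

$$T_\ell(\tau)=\min\{\tau,\ V_\ell(B(\tau))\}$$

for all entries $\ell$ of the list. These maps are nondecreasing in $\tau$, nonincreasing in $\ell$, and satisfy $T_\ell(\tau)\le\tau$. The result is therefore at most the final variance of any embedded schedule. ∎

### Proof of Theorem 3, part 2

Write $U=U_d(C)$, so that $U\ge C$. Put $g(i)=\eta(U+1)^i$, with $\eta>0$ so small that $Ug(U)\le\varepsilon/2$. For large $L$, Lemma 1 with $\rho_{U+1}=(1-\delta)/\delta$ gives a spectrum with

$$V_i(v)=Le^{-g(i)}v,\qquad i\le U .$$

Run the rule against the provisional answers $v_t=\tau_t/L$. Let $(i_1,\dots,i_n)$ be the iterations that it completes at cost below $U$, so that $n\le U-1$. With $x_0=0$ and $x_t=g(i_1)+\dots+g(i_t)$, we have $\tau_t=Le^{-x_t}$. Prescribe

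$$
\begin{aligned}
B(Le^{-x_{t-1}-\eta/2})&=e^{-x_t+\eta/2}, && 1\le t\le n,\\
B(Le^{-x_t})&=e^{-x_t}, && 1\le t\le n,\\
B(Le^{-x_n-\eta/2})&=\varepsilon .
\end{aligned}\tag{13}
$$

These data are strictly increasing in the argument, because $g(i)\ge2\eta$ and $x_n\le\varepsilon/2$. As in Appendix C, they belong to a finite family after rescaling. Lemma 2 therefore realizes them for an $L$ chosen in advance. On this instance the rule makes the same choices, and for large $L$ its first $n$ estimates have MSE at least $1-\varepsilon$.

By Lemma 6, some schedule of cost at most $C$ does not embed in $(i_1,\dots,i_n)$. We follow its SE alongside the greedy attempt to embed it. Let $a$ be the last index used, with $a=0$ initially. We show that the schedule has $v\le e^{-x_a+\eta/2}$. This holds at the start.

Let $c$ be its next entry. Let $a'$ be the first index after $a$ with $i_{a'}\ge c$, or $a'=n+1$ if there is none. The entries strictly between $a$ and $a'$ are smaller than $c$, so

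$$x_{a'-1}-x_a\le(U-1)\,\eta\,(U+1)^{c-1}\le g(c)-\eta .$$

The next variance of the schedule is thus at most

$$Le^{-g(c)-x_a+\eta/2}\le Le^{-x_{a'-1}-\eta/2}.$$

If $a'\le n$, then (13) and the monotonicity of $B$ give $v\le e^{-x_{a'}+\eta/2}$. Since the embedding fails, we eventually have $a'=n+1$. At that step (13) gives an MSE of at most $\varepsilon$, and we end the schedule there. ∎

### The size of $U_d(C)$

For $d=0$, (9) minimizes the sum of subtree sizes over binary trees with $C$ nodes. This is the sum of the node depths, with the root at depth one. Filling the tree level by level minimizes it and gives $\sum_{k\le C}\lceil\log_2(k+1)\rceil$.

The left side of (10) is nonpositive for $C\le d$. For $C>d$, the lower bound follows by induction from (9) and the convexity of $x\log_2x$, applied to $(a+1)+(b+1)=C+1$.

For the upper bound, suppose $C+1\le2^k(d+1)$. Splitting $C+1$ as evenly as possible ends after at most $k$ levels, and each level costs at most $C$.

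Finally, let $C_k=2^k(d+1)-1$. Define $\mathcal L_k=(\mathcal L_{k-1},\,C_k-d,\,\mathcal L_{k-1})$, with $\mathcal L_0$ empty. Each $\mathcal L_k$ is $C_k$-universal and is a prefix of the next. If $C_{k-1}<C\le C_k$, it costs at most $kC_k\le2Ck$. This gives the infinite list mentioned after Theorem 3. ∎

## Appendix E

**Lemma 7.** *Let $\mathbf Y=X\mathbf 1+\mathbf H$, where $\mathbf H$ is centered Gaussian, independent of $X$, with covariance $\boldsymbol\Sigma\succeq\tau\mathbf 1\mathbf 1^T$ and $\tau>0$. Let $F$ be a square-integrable function of $\mathbf Y$, and put $e=\mathbb E(F-X)^2$. Then $e\ge\operatorname{mmse}(\tau)$. If also $\mathbb E[\mathbf HF]=\mathbf 0$, then $e\ge B(\tau)$, with $B$ as in (5).*

*Proof.* Realize $\mathbf H=\sqrt\tau Z\mathbf 1+\mathbf H'$, where $X$, $Z$ and the Gaussian vector $\mathbf H'$ are independent. Put $Y=X+\sqrt\tau Z$. Every function of $(Y,\mathbf H')$ has MSE at least $\operatorname{mmse}(\tau)$, which proves the first claim.

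The conditional expectation $\mathbb E[Z\mid X,\mathbf H]$ is linear in $\mathbf H$. So $\mathbb E[\mathbf HF]=\mathbf 0$ implies $\mathbb E[Z(F-X)]=0$. The estimator $(\tau F+eY)/(\tau+e)$ then has MSE $\tau e/(\tau+e)$. This is at least $\operatorname{mmse}(\tau)$, which rearranges to $e\ge B(\tau)$. ∎

### Proof of Theorem 4

Let $(\tau_t,v_t)$ be the SE of the schedule $(I_1,\dots,I_D)$. We prove by induction that

$$(\Sigma_{su})_{1\le s,u\le t}\succeq\tau_t\mathbf 1\mathbf 1^T,\qquad(\Psi_{su})_{0\le s,u\le t}\succeq v_t\mathbf 1\mathbf 1^T.\tag{14}$$

Both matrices are positive semidefinite, so by homogeneity it suffices to test (14) on vectors $\boldsymbol\alpha$ with $\mathbf 1^T\boldsymbol\alpha=1$. The base case is $\Psi_{00}=1$.

Assume the second inequality for $t-1$. Put $\mathbf f=\sum_{s\le t}\alpha_s\mathbf f_s$, $\boldsymbol\gamma=\int\mathbf f\,d\nu$ and $P=\mathbf 1^T\mathbf f$. Then $\deg P<I_t$ and $\int P\,d\nu=1$. By (2), the matrix

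$$\mathbf K=\int\lambda\,\mathbf f\mathbf f^Td\nu-\boldsymbol\gamma\boldsymbol\gamma^T$$

is positive semidefinite. From (11),

$$
\begin{aligned}
\boldsymbol\alpha^T\boldsymbol\Sigma\boldsymbol\alpha
&=v_w\int P^2d\nu+\operatorname{Tr}(\boldsymbol\Psi\mathbf K)
\ \ge\ v_w\int P^2d\nu+v_{t-1}\mathbf 1^T\mathbf K\mathbf 1\\
&=\int(v_w+v_{t-1}\lambda)P^2d\nu-v_{t-1}
\ \ge\ V_{I_t}(v_{t-1})=\tau_t .
\end{aligned}
$$

For the second inequality, note that each $X_s$ with $s\le t$ is orthogonal to all of $H_1,\dots,H_t$. Indeed, for $u>s$, the conditional expectation of $H_u$ given $X,H_1,\dots,H_s$ is linear in $H_1,\dots,H_s$. Lemma 7 applied to $F=\sum_s\alpha_sX_s$ now gives $\boldsymbol\alpha^T\boldsymbol\Psi\boldsymbol\alpha\ge B(\tau_t)=v_t$.

This proves (14). The theorem follows from the first part of Lemma 7. ∎

## Appendix F

We prove Theorem 5 by fixing a small $\beta>0$ and then letting $L\to\infty$. The constants $c>0$ and those in $O(\cdot)$ depend only on the schedule.

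### The instance

Let $\bar\nu$ have density $\lambda/(2\beta)$ on $[1-\beta,1+\beta]$, so that $\int\lambda^{-1}d\bar\nu=1$. Let $\nu$ give weight $1-1/L$ to the image of $\bar\nu$ under $\lambda\mapsto L\lambda$, and weight $1/L$ to the point $(\delta L-1+1/L)^{-1}$. Then $\int\lambda^{-1}d\nu=\delta$. All moments of $\lambda/L$ under $\nu$ converge to those of $\bar\nu$.

Put $\bar v_0=1$, and define

$$
\begin{aligned}
\Delta_t&=2\beta^{2I_{t+1}-1},\qquad \bar v_t=\bar v_{t-1}-\Delta_t, &&1\le t<D,\\
\theta_t&=\bar v_{t-1}+\beta^{2I_t-1}, &&1\le t\le D .
\end{aligned}
$$

With $\theta_{D+1}=0$, we have $\theta_{t+1}<\bar v_{t-1}<\theta_t$. Take $\beta$ so small that $\bar v_{D-1}>1-\varepsilon/2$.

We use the layered prior with thresholds $\theta_1,\dots,\theta_D$ and powers $\Delta_1,\dots,\Delta_{D-1},\bar v_{D-1}$. Set $\bar v_D=0$. By Lemma 4,

$$\tau/L\to\sigma\in(\theta_{t+1},\theta_t)\quad\Longrightarrow\quad\operatorname{mmse}(\tau)\to\bar v_t\ \text{ and }\ B(\tau)\to\bar v_t .\tag{15}$$

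This also holds for $t=0$, with $\theta_0=\infty$.

We will use the following bound twice. If $R$ is a polynomial of degree at most $k\le I_D$ with $R(0)=1$, then

$$\int R^2d\bar\nu\ge c\beta^{2k}.\tag{16}$$

To see this, note that $u\mapsto R(1+\beta u)$ equals 1 at $u=-1/\beta$. One of its coefficients is therefore at least $\beta^k/(k+1)$ in absolute value. All norms on polynomials of degree at most $I_D$ are equivalent, which gives (16).

### Zero-initialized schedules

For each fixed $i$, we have $V_i(v)/(Lv)\to w_i$, where

$$\frac1{w_i}=\max_{\deg f<i}\frac{(\int f\,d\bar\nu)^2}{\int\lambda f^2d\bar\nu}=1-\min_{\deg f<i}\int\frac{(1-\lambda f)^2}{\lambda}\,d\bar\nu .$$

Thus $w_i\ge1$ for all $i$, and (16) gives $w_i\ge1+c\beta^{2i}$ for $i\le I_D$.

Suppose that an outer iteration with $i$ inner iterations starts with $\liminf v\ge\bar v_{t-1}$. Then $\liminf\tau/L\ge\bar v_{t-1}>\theta_{t+1}$. If $i<I_t$ and $\beta$ is small, then even

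$$\liminf\tau/L\ge\bar v_{t-1}\big(1+c\beta^{2I_t-2}\big)>\theta_t .$$

By (15) and monotonicity, the new MSE and the new $v$ have lower limit at least $\bar v_t$ in any case, and at least $\bar v_{t-1}$ if $i<I_t$.

Hence the MSE has lower limit at least $\bar v_{D-1}$ unless $(I_1,\dots,I_D)$ embeds in the schedule. A schedule of cost below $\sum_t(I_t+d)$ admits no such embedding. There are finitely many such schedules, so part 2 holds for large $L$.

### The warm-started iteration

In the noiseless SE of WS-CG-VAMP, the vectors of CG have the form $\sum_sf_s(\boldsymbol\Phi)\mathbf z_s$. Its scalars are computed with the inner product $\int\mathbf f^T\boldsymbol\Psi\mathbf g\,d\nu$. Dividing every $\mathbf W$ by $L$ only rescales $\boldsymbol\mu$ and leaves the output of Block A unchanged.

We first analyze the *limit model*, with measure $\bar\nu$ and covariances $\Psi_{ss'}=\bar v_{\max(s,s')}$. During outer iteration $t$, the right-hand side is $\mathbf z=\mathbf z_{t-1}$, and $\mathbf W$ is multiplication by $\bar v_{t-1}\lambda$. In particular $\|\mathbf W-\mathbf I\|=O(\beta)$.

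Number all inner iterations consecutively by $k=0,\dots,I_D-1$. Starting from $\boldsymbol\mu^0=\mathbf 0$ and $\mathbf p^{-1}=\mathbf 0$, the warm start of [1] reads

$$
\begin{aligned}
\mathbf r^k&=\mathbf z-\mathbf W\boldsymbol\mu^k, & \mathbf p^k&=\mathbf r^k+b_{k-1}\mathbf p^{k-1},\\
a_k&=\|\mathbf r^k\|^2/\langle\mathbf p^k,\mathbf W\mathbf p^k\rangle, & \boldsymbol\mu^{k+1}&=\boldsymbol\mu^k+a_k\mathbf p^k,\\
\mathbf r_+^k&=\mathbf r^k-a_k\mathbf W\mathbf p^k, & b_k&=\|\mathbf r_+^k\|^2/\|\mathbf r^k\|^2 .
\end{aligned}
$$

We claim that

$$c\beta^k\le\|\mathbf r^k\|=O(\beta^k),\qquad\|\mathbf p^k-\mathbf r^k\|=O(\beta^{k+1}).\tag{17}$$

For the lower bound, write $\mathbf r^k=\sum_sR_s(\lambda)\mathbf z_s$. The $R_s$ have degree at most $k$, and $\sum_sR_s(0)=1$. Since $\boldsymbol\Psi\succeq\bar v_{D-1}\mathbf 1\mathbf 1^T$, the bound follows from (16).

The upper bounds hold for $k=0$. If (17) holds for $k$, then

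$$a_k=1+O(\beta),\qquad\|\mathbf r_+^k\|=O(\beta^{k+1}),\qquad\|b_k\mathbf p^k\|=O(\beta^{k+2}).$$

Within an outer iteration, $\mathbf r^{k+1}=\mathbf r_+^k$. When $k+1=I_t$ with $t<D$, the right-hand side changes by a vector of norm $\sqrt{\Delta_t}$, and $\mathbf W\boldsymbol\mu^{k+1}$ changes by $O(\Delta_t)$. Both changes are $O(\beta^{I_{t+1}-1/2})=O(\beta^{k+1})$. This proves (17).

Let $\boldsymbol\mu=\sum_sf_s\mathbf z_s$ be the iterate at the end of outer iteration $t$. Put $\boldsymbol\gamma=\int\mathbf f\,d\bar\nu$ and $\boldsymbol\mu_*=\mathbf W^{-1}\mathbf z$. Write $\langle\cdot,\cdot\rangle_{\mathbf W}=\langle\cdot,\mathbf W\cdot\rangle$. Then

$$\|\boldsymbol\mu_*\|_{\mathbf W}^2=\int\lambda^{-1}d\bar\nu=1,\qquad\|\boldsymbol\mu-\boldsymbol\mu_*\|_{\mathbf W}=O(\beta^{I_t}).$$

Since $\Psi_{t-1,s}=\bar v_{t-1}$ for all $s<t$, we also have $\langle\boldsymbol\mu_*,\boldsymbol\mu\rangle_{\mathbf W}=\bar v_{t-1}\mathbf 1^T\boldsymbol\gamma$. It follows that

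$$\sigma_t:=\frac{\int\lambda\,\mathbf f^T\boldsymbol\Psi\mathbf f\,d\bar\nu}{(\mathbf 1^T\boldsymbol\gamma)^2}=\bar v_{t-1}\frac{\|\boldsymbol\mu\|_{\mathbf W}^2}{\langle\boldsymbol\mu_*,\boldsymbol\mu\rangle_{\mathbf W}^2}=\frac{\bar v_{t-1}}{\cos^2\phi},$$

where $\phi$ is the angle between $\boldsymbol\mu$ and $\boldsymbol\mu_*$ in this inner product. As $\sin\phi=O(\beta^{I_t})$, for small $\beta$ we obtain

$$\theta_{t+1}<\bar v_{t-1}\le\sigma_t\le\bar v_{t-1}+O(\beta^{2I_t})<\theta_t .\tag{18}$$

### Passing to the limit

We show by induction on $t$ that the true SE converges to the limit model as $L\to\infty$. Suppose that the covariances $\Psi_{ss'}$ with $s,s'<t$ converge to $\bar v_{\max(s,s')}$. This is true for $t=1$.

The rescaled CG coefficients up to outer iteration $t$ are rational functions of these covariances and of finitely many moments of $\lambda/L$. By (17), their denominators do not vanish in the limit, so the coefficients converge. The last term of (11) stays bounded, and hence $\Sigma_{tt}/L\to\sigma_t$.

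Block B outputs $X_t=(\hat X_t-\alpha Y_t)/(1-\alpha)$, where $\hat X_t=\mathbb E[X\mid Y_t]$ and $\alpha=\operatorname{mmse}(\Sigma_{tt})/\Sigma_{tt}=O(1/L)$. Thus $\mathbb E(X_t-\hat X_t)^2\to0$. Lemma 4 and (18) then give $\mathbb E(X_t-X^{\sigma_t})^2\to0$.

The variable $X-X^{\sigma_t}$ consists of the layers $t+1,\dots,D$. Therefore $\Psi_{st}\to\bar v_t$ for all $s\le t$, which completes the induction.

For $t=D$, (15) and (18) show that the MSE tends to $\bar v_D=0$. Part 1 follows for large $L$. ∎
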